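# The optimal one-pass ratio for streaming non-submodular maximization subject to a cardinality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how well a normalized monotone set function with diminishing-return ratio $\gamma\in(0,1]$ can be maximized in one pass over $n$ elements under a cardinality constraint $k$. First, we give a deterministic algorithm with approximation ratio $(1-\varepsilon)\gamma k/(\gamma k+k-1)$. It stores $O(k/\varepsilon)$ elements, makes $O(\varepsilon^{-1}\log(2/\varepsilon))$ queries per element, and does not need to know $\gamma$. The earlier sieve guarantees are at most $1-2^{-\gamma}$. Then, we show that $\gamma k/(\gamma k+k-1)$ is optimal for every $k$ and $\gamma$ among small-memory algorithms that query feasible sets. Finally, we prove that its limit $\gamma/(1+\gamma)$ is optimal without any restriction on the oracle. For all sufficiently large $k$, the ratio $\gamma/(1+\gamma)+\varepsilon$ requires $\Omega_\varepsilon(n)$ bits, even for randomized algorithms that know the objective in advance and have unlimited running time.

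**Keywords:** non-submodular; cardinality constraint; streaming algorithm; diminishing-return ratio; memory lower bound

**Mathematics Subject Classification:** 90C27, 68W25, 68Q17

## 1. Introduction

A small representative sample often has to be chosen from data that can be read only once and are too large to keep. When the quality of the sample is submodular, the best possible guarantee is well understood. Objectives in experimental design and sparse regression, however, need not be submodular [1], since an element may become more useful after others have been chosen. The diminishing-return ratio bounds this effect. We study the problem

$$\max_{S\subseteq E} f(S)\qquad\text{s.t. } |S|\le k, \tag{1.1}$$

where $E$ is a stream of $n$ elements in arbitrary order, $k\ge2$, and $f$ is normalized and monotone with diminishing-return ratio $\gamma\in(0,1]$. Its optimal value is denoted by $\mathrm{OPT}$.

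### 1.1. Related work

For submodular functions ($\gamma=1$), Badanidiyuru et al. [2] obtained the ratio $1/2-\varepsilon$ with SIEVE-STREAMING, and Kazemi et al. [3] reduced its memory to $O(k/\varepsilon)$. Kuhnle [4] obtained a constant ratio in linear time. Norouzi-Fard et al. [5] showed that small-memory algorithms which query only feasible sets cannot exceed $k/(2k-1)$. Huang et al. [6] approached this value with memory exponential in $k$. Feldman et al. [7] proved that $1/2$ is asymptotically optimal even with infeasible queries. Recently, Hajiaghayi et al. [8] settled the one-pass ratios of monotone submodular maximization over matroids and knapsacks. Their knapsack algorithm makes $O_\varepsilon(1)$ queries per element, and their matroid lower bound holds for a known objective.

For non-submodular functions, Elenberg et al. [9] showed that a bounded weak submodularity ratio does not permit a constant guarantee in arbitrary order. Wang et al. [10] designed sieve algorithms under the stronger assumption of a bounded diminishing-return ratio, and Cui et al. [11] studied a linear-time algorithm. The work closest to ours is that of Li et al. [12]. Given $\gamma$ as input, their main algorithm attains

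$$\min\left\{\frac{(1-\varepsilon)\gamma}{2^\gamma},\ 1-\frac1{2^\gamma}\right\} \tag{1.2}$$

with memory $O(k/\varepsilon)$ and update time $O(\log(k/\gamma)/\varepsilon)$. To our knowledge, the optimal one-pass ratio has not been determined in the literature for any $\gamma<1$.

### 1.2. Our results and organization

Throughout the paper, let

$$\rho_k=\frac{\gamma k}{\gamma k+k-1},\qquad \rho=\frac{\gamma}{1+\gamma}.$$

For $0<\gamma<1$ we have $2^\gamma<1+\gamma$, and hence $\rho_k>\rho>1-2^{-\gamma}$. We prove three results.

- Theorem 1 attains $(1-\varepsilon)\rho_k$ without knowledge of $\gamma$. The memory is $O(k/\varepsilon)$, and the update time is bounded independently of $k$ and $\gamma$. For $\gamma=1$, this reduces the exponential memory of [6] to linear memory.
- Theorem 2 shows that $\rho_k$ is optimal for every $k$ and $\gamma$ when queries are feasible.
- Theorem 3 shows that, for large $k$, exceeding $\rho$ by a constant requires a linear number of bits, whatever queries are allowed.

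The value $\rho-\varepsilon$ alone can be obtained by rebalancing the two cases in the usual sieve analysis, and we do not regard that step as new. Our contribution is the exact ratio $\rho_k$, the resources with which it is attained, and above all the matching lower bounds.

Section 2 gives the definitions and the computational models. Section 3 proves the three theorems. Section 4 compares the guarantees numerically, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Definitions and results

We write $[N]=\{1,\dots,N\}$, $S+e=S\cup\{e\}$ and $f(e|S)=f(S+e)-f(S)$. A function $f$ is normalized if $f(\emptyset)=0$, and monotone if all its marginal gains $f(e|S)$ are non-negative. The update time of an algorithm is the number of values of $f$ that it queries per element.

**Definition 1.** [10] A normalized monotone function $f$ is *$\gamma$-DR* if
$$\gamma f(e|T)\le f(e|S)\qquad\text{for all } S\subseteq T \text{ and } e\notin T.$$
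Its *diminishing-return ratio* is the largest such $\gamma\in(0,1]$.

**Lemma 1.** *If $f$ is $\gamma$-DR, then $f(X\cup Y)\le f(X)+f(Y)/\gamma$ for all sets $X,Y$.*

*Proof.* Enumerate $Y$ as $y_1,y_2,\dots$ and let $Y_j=\{y_1,\dots,y_j\}$. The gain $f(y_j|X\cup Y_{j-1})$ is zero if $y_j\in X$, and is at most $f(y_j|Y_{j-1})/\gamma$ in any case. Summing over $j$ proves the lemma. $\square$

We also use three standard facts from information theory [13]. Here $d_{\rm TV}$ is the total variation distance, $\mathcal L$ denotes a law, and mutual information $I$ is measured in nats.

- **(F1)** Applying the same Markov kernel to two laws does not increase $d_{\rm TV}$.
- **(F2)** If $Y$ and $W$ are independent, then Pinsker's inequality gives
$$d_{\rm TV}\big(\mathcal L(W,\Pi,Y),\ \mathcal L(W,\Pi)\otimes\mathcal L(Y)\big)\le\sqrt{I(Y;\Pi\mid W)/2}.$$
- **(F3)** If $Y_1,Y_2,\dots$ are independent given $\Lambda$, and $\Pi$ takes at most $2^s$ values, then $\sum_j I(Y_j;\Pi\mid\Lambda)\le s$.

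### 2.2. Streaming models

The first model is the element-store model of [6] with feasible queries. It contains the sieve algorithms cited above and our Algorithm 1.

**Definition 2.** A *weak-oracle algorithm with memory $M$* holds at most $M$ elements between arrivals, and cannot recover an element that it has dropped. It may query any set of at most $k$ elements taken from the held elements and the arriving one. It outputs a feasible set of held elements. It may use randomness and any amount of auxiliary memory.

The second model restricts only the number of bits that are remembered.

**Definition 3.** Let $f$ be a fixed function on a finite universe $U$, and let the stream $E$ consist of $n$ distinct elements of $U$. An *$s$-bit algorithm* for $f$ has a state in $\{0,1\}^s$ and free access to a random string. Each new state is an arbitrary function of the old state, the arriving element, its position and the random string. The output $S\subseteq U$, with $|S|\le k$, is an arbitrary function of the last state and the random string. Its value is $f(S\cap E)$.

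An $s$-bit algorithm may be designed for the particular function $f$, so it can evaluate $f$ on every subset of $U$ at no cost. In both models, the ratio of a randomized algorithm refers to the expected value of its output.

## 3. Main results

Algorithm 1 uses the threshold sets of [2] and, as in [3], deletes thresholds that are small compared with the best value found. Three features give the improvement. First, the lowest threshold is determined by that value alone, so $\gamma$ is not needed. Second, $S_\tau+e$ is a candidate output even if $e$ is rejected; a similar augmentation was used for knapsack constraints in [14]. Third, only a short window of thresholds is kept. As in [4], what is forgotten is bounded by a geometric series.

---

**Algorithm 1**

**Input:** Oracle for $f$, data stream $E$, $k\ge2$, $\varepsilon\in(0,1)$.

1. $\delta\leftarrow\varepsilon/3$, $\ w\leftarrow1+\lceil\log_{1+\delta}(4/\delta^2)\rceil$, $\ A\leftarrow\emptyset$
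2. **for** $e\in E$ **do**
3. &emsp;**if** $f(\{e\})>f(A)$ **then** $A\leftarrow\{e\}$
4. &emsp;$V\leftarrow f(A)$; **if** $V=0$ **then** skip to the next element
5. &emsp;$\sigma\leftarrow\min\{(1+\delta)^i: i\in\mathbb Z,\ (1+\delta)^i>V/k\}$
6. &emsp;delete every $S_\tau$ with $\tau<\sigma$
7. &emsp;**for** $\tau\in\{\sigma,(1+\delta)\sigma,\dots,(1+\delta)^{w-1}\sigma\}$ **do**
8. &emsp;&emsp;**if** $S_\tau$ does not exist **then** $S_\tau\leftarrow\emptyset$
9. &emsp;&emsp;**if** $f(S_\tau+e)>f(A)$ **then** $A\leftarrow S_\tau+e$
10. &emsp;&emsp;**if** $f(e|S_\tau)\ge\tau$ **then** $S_\tau\leftarrow S_\tau+e$
11. **return** $A$

---

Let $V_e$ and $\sigma_e$ be the values assigned in Lines 4 and 5 when $e$ arrives. Both are non-decreasing along the stream. We begin with feasibility and resources.

**Lemma 2.** *Algorithm 1 queries and returns only feasible sets. It stores $O(k/\varepsilon)$ elements and has update time $O(\varepsilon^{-1}\log\min\{k,2/\varepsilon\})$.*

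*Proof.* Whenever Line 9 is reached, we have

$$\tau|S_\tau|\le f(S_\tau)\le V_e<k\sigma_e\le k\tau. \tag{3.1}$$

The first inequality follows from Line 10. The second holds because a nonempty $S_\tau$ was compared with $A$ during an earlier arrival. Hence $|S_\tau|\le k-1$, which proves feasibility.

After Line 6, every stored threshold lies in the current window. By (3.1), the threshold sets then have total size at most $k\sum_{i\ge0}(1+\delta)^{-i}=O(k/\varepsilon)$. The only other stored elements are $e$ and those of $A$.

Keep the numbers $f(A)$ and $f(S_\tau)$. An arrival then costs one query for $\{e\}$ and one for each nonempty $S_\tau$. A nonempty set has $\tau<k\sigma_e$ by (3.1), so there are at most $\min\{w,\lceil\log_{1+\delta}k\rceil\}$ of them. $\square$

Let $V^*$ be the value of the output. When $V^*>0$, let $\tau^*$ be the smallest integer power of $1+\delta$ that exceeds $V^*/k$. Every element $e$ that is not skipped satisfies

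$$\sigma_e\le\tau^*\le(1+\delta)V^*/k. \tag{3.2}$$

Call such an element *early* if $\sigma_e\le(1+\delta)^{-w}\tau^*$, and *late* otherwise. Every late element is offered to $S_{\tau^*}$, and this set is never deleted. The next lemma accounts for the early elements.

**Lemma 3.** *Let $f$ be $\gamma$-DR and $V^*>0$. There is a set $Z\subseteq E$ with the following properties.*

*(a) For every $X\subseteq E$, $\ f(X\cup Z)\le f(X)+\delta(k-1)\tau^*/\gamma$.*

*(b) Every early element $e\notin Z$ satisfies $f(e|R)<\tau^*$ for some $R\subseteq Z$.*

*Proof.* Let $\Sigma$ be the set of values $\sigma_e$ of early elements. For $\sigma\in\Sigma$, let $e_\sigma$ be the last element with this value, and let $R_\sigma$ be the set $S_\sigma$ just before $e_\sigma$ is offered to it. Define $Z=\bigcup_{\sigma\in\Sigma}(R_\sigma+e_\sigma)$.

By (3.1) and Line 3, both $f(R_\sigma)$ and $f(\{e_\sigma\})$ are less than $k\sigma$. Repeated use of Lemma 1 gives

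$$f(X\cup Z)-f(X)\le\frac{2k}{\gamma}\sum_{\sigma\in\Sigma}\sigma\le\frac{2k}{\gamma}\cdot\frac{(1+\delta)^{1-w}}{\delta}\,\tau^*\le\frac{\delta k\tau^*}{2\gamma}.$$

Since $k/2\le k-1$, this proves (a).

Now let $e\notin Z$ be early and put $\sigma=\sigma_e$. The set $S_\sigma$ only grows between the arrivals of $e$ and $e_\sigma$. Thus $e$ was rejected by a subset $R$ of $R_\sigma$, and $f(e|R)<\sigma<\tau^*$. This proves (b). $\square$

**Theorem 1.** *Let $\varepsilon\in(0,1)$, and let $f$ have diminishing-return ratio $\gamma\in(0,1]$. With the resources stated in Lemma 2, Algorithm 1 returns a set $A$ such that $|A|\le k$ and*

$$f(A)\ \ge\ \frac{\gamma k}{\gamma k+(1+\varepsilon)(k-1)}\,\mathrm{OPT}\ \ge\ (1-\varepsilon)\rho_k\,\mathrm{OPT}. \tag{3.3}$$

*Proof.* If $V^*=0$, then all singletons have value zero, and $\mathrm{OPT}=0$ by Lemma 1. Otherwise, let $O$ be an optimal solution and let $o$ be its last element in the stream. If $o$ is late, let $X$ be the set $S_{\tau^*}+o$ examined in Line 9. If not, let $X=\{o\}$. In both cases $o\in X$ and $f(X)\le V^*$.

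Take $Z$ from Lemma 3. We claim that each $e\in O\setminus(X\cup Z)$ has gain less than $\tau^*$ with respect to some subset of $X\cup Z$.

*Case 1:* $e$ was skipped. Then $f(e|\emptyset)=0$.

*Case 2:* $e$ is early. Then Lemma 3(b) applies.

*Case 3:* $e$ is late. Then $o$ is late as well. Since $e\notin X$, it was rejected by an earlier state of $S_{\tau^*}$, which is a subset of $X$.

There are at most $k-1$ such elements. Add them to $X\cup Z$ one at a time. By Definition 1, each contributes at most $\tau^*/\gamma$. Monotonicity, Lemma 3(a) and (3.2) now give

$$\mathrm{OPT}\le f(X\cup Z)+\frac{(k-1)\tau^*}{\gamma}\le V^*+\frac{(1+\delta)(k-1)\tau^*}{\gamma}\le\left(1+\frac{(1+\delta)^2(k-1)}{\gamma k}\right)V^*.$$

Since $(1+\delta)^2\le1+\varepsilon$, Inequality (3.3) follows. $\square$

In particular, $\varepsilon=1/k$ gives a ratio strictly greater than $\rho$ with $O(k^2)$ stored elements.

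Next, we show that the constant $\rho_k$ is exact. The instance below extends the submodular instance of [5], and the comparison with a reference run follows [6]. The new ingredient is a correction term that hides the larger gains of the optimal elements while preserving the diminishing-return ratio.

**Theorem 2.** *Let $\gamma\in(0,1]$ and $n>k\ge2$. For every weak-oracle algorithm with memory $M$, there is an instance with $n$ elements and diminishing-return ratio exactly $\gamma$ on which the output $S$ satisfies*

$$\mathbb E f(S)\le\left(\rho_k+\frac{(k-1)^2M}{n-1}\right)\mathrm{OPT}.$$

*Hence the ratio $\rho_k+\varepsilon$ requires $M\ge\varepsilon(n-1)/(k-1)^2$.*

*Proof.* The elements $1,\dots,n$ arrive in this order. For $H\subseteq[n-1]$ with $|H|=k-1$, let $g(S)=k$ if $n\in S$, and $g(S)=\min\{k,|S\setminus H|\}$ otherwise. The function $g$ is monotone, submodular and integer-valued. Define

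$$f_H(S)=g(S)+\frac{|S\cap H|}{\gamma}-\left(\frac1\gamma-1\right)\mathbf 1\big[S\cap H\ne\emptyset\text{ and }g(S)<k\big]. \tag{3.4}$$

Adding a new element of $H$ gains either $1$ or $1/\gamma$, so Definition 1 holds for these elements. Adding $e\notin H$ can change the indicator only from $1$ to $0$, and only if $g(e|S)\ge1$. Hence $g(e|S)\le f_H(e|S)\le g(e|S)/\gamma$, and for $S\subseteq T$ we obtain

$$\gamma f_H(e|T)\le g(e|T)\le g(e|S)\le f_H(e|S).$$

Thus $f_H$ is normalized, monotone and $\gamma$-DR. Its ratio is exactly $\gamma$, because $f_H(h|\emptyset)=1$ and $f_H(h|\{n\})=1/\gamma$ for $h\in H$. Moreover,

$$\mathrm{OPT}\ge f_H(H+n)=k+\frac{k-1}{\gamma}=\frac{k}{\rho_k},$$

whereas every set disjoint from $H$ has value at most $k$. Finally,

$$f_H(S)=|S|\qquad\text{if } S\subseteq[n-1],\ |S|\le k,\ |S\cap H|\le1. \tag{3.5}$$

Fix the random choices of the algorithm. Consider the reference run on the first $n-1$ elements in which every query $S$ is answered by $|S|$. Let $B_i$ be the set held after arrival $i$, with $B_0=\emptyset$. Call $H$ *exposed* if $B_{n-1}$ meets $H$, or if $B_{h-1}$ meets $H$ for some $h\in H$.

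Suppose that $H$ is not exposed. Then no set $B_{i-1}+i$ contains two elements $h<h'$ of $H$, since this would imply $h\in B_{h'-1}$. By (3.5) and induction, the run on $f_H$ agrees with the reference run. Its output lies in $B_{n-1}+n$, and therefore has value at most $k\le\rho_k\mathrm{OPT}$.

The sets $B_i$ do not depend on $H$. For uniformly random $H$, a union bound gives

$$\Pr[H\text{ is exposed}]\le M\frac{k-1}{n-1}+(n-2)M\frac{(k-1)(k-2)}{(n-1)(n-2)}=\frac{(k-1)^2M}{n-1}.$$

Averaging over the random choices of the algorithm and then fixing a worst $H$ proves the theorem. $\square$

This argument relies on feasible queries, since (3.5) fails for larger sets. Infeasible queries are known to help in related models [7], so a different construction is needed to rule them out.

The construction has two layers. The outer layer is a coverage function on a tree, modelled on the functions of Feldman et al. [7], with weights adapted to $\gamma$. The inner layer splits each node into labelled pieces. Pieces with a common label count almost fully, while pieces with distinct labels count only a fraction $\gamma$. An algorithm that cannot find equal labels thus has an effective budget of about $\gamma k$. We hide the equal labels by interleaving, in the spirit of the set-disjointness reduction in [15].

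We start with the outer layer. Fix integers $d\ge3$ and $N\ge1$, and put $c=1/(1+\gamma)=1-\rho$. A *node* of depth $i\in[d]$ is a sequence in $[N]^i$. Give each node $v$ of depth $i$ an independent bit $\xi_v$ with

$$\Pr[\xi_v=1]=q_i:=1-\left(\frac{d-i}{d-i+1}\right)^{c}.$$

Note that $q_d=1$. Let $C_v$ be the event that $\xi_v=1$ and $\xi_u=0$ for all nonempty proper prefixes $u$ of $v$. For a vector $\theta$ with one coordinate $\theta_v\in[0,1]$ per node, define

$$G(\theta)=1-\mathbb E\prod_v\big(1-\theta_v\mathbf 1_{C_v}\big). \tag{3.6}$$

The function $G$ takes values in $[0,1]$, vanishes at $0$, and is affine in each coordinate. Its partial derivatives

$$\partial_vG(\theta)=\mathbb E\Big[\mathbf 1_{C_v}\prod_{u\ne v}\big(1-\theta_u\mathbf 1_{C_u}\big)\Big]$$

are non-negative and non-increasing in $\theta$. Given $\pi\in[N]^d$, call its nonempty prefixes the *path nodes*. Call the nodes $(\pi_1,\dots,\pi_{i-1},z)$ with $i\in[d]$ and $z\ne\pi_i$ the *side nodes*.

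**Lemma 4.** *Fix $\pi\in[N]^d$.*

*(a) If $\theta_v=1$ on all path nodes, then $G(\theta)=1$.*

*(b) If $\theta$ is supported on side nodes and $x=\sum_v\theta_v$, then*

$$G(\theta)\le\rho^2+\frac{c^2x+1+\ln d}{d-1}. \tag{3.7}$$

*Proof.* Let $J$ be the least depth at which the path node has bit $1$. It exists because $q_d=1$. The event $C_v$ occurs for that node, which proves (a).

For (b), a telescoping product and the mean value theorem give

$$a_j:=\Pr[J=j]=\frac{(d-j+1)^c-(d-j)^c}{d^c}\ge c\,d^{-c}(d-j+1)^{-\rho}. \tag{3.8}$$

Given $J=j$, the event $C_v$ of a side node of depth $i$ occurs exactly when $i\le j$ and $\xi_v=1$. The bits of the side nodes are independent of $J$. For $i<d$ and $y\in[0,1]$, convexity in $y$ gives

$$1-yq_i\ge(1-q_i)^y=\left(1+\frac1{d-i}\right)^{-cy}\ge\exp\left(-\frac{cy}{d-i}\right).$$

Let $x_i$ be the sum of $\theta_v$ over the nodes of depth $i$. Dropping the non-negative term with $J=d$, we obtain

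$$1-G(\theta)\ge\sum_{j=1}^{d-1}a_j\exp\left(-\sum_{i\le j}\frac{cx_i}{d-i}\right).$$

Each $x_i$ occurs in exactly $d-i$ of these terms. Hence (3.8) and the inequality of arithmetic and geometric means yield

$$1-G(\theta)\ge(d-1)\,c\,d^{-c}\,(d!)^{-\rho/(d-1)}\exp\left(-\frac{cx}{d-1}\right).$$

Comparison with an integral gives $\ln d!\le(d+1)\ln d-(d-1)$. Since $2\rho\le1$, it follows that

$$(d!)^{-\rho/(d-1)}\ge d^{-\rho}\exp\left(\rho-\frac{\ln d}{d-1}\right).$$

Using $c+\rho=1$, $\ (d-1)/d\ge\exp(-1/(d-1))$ and $\exp(y)\ge1+y$, we conclude that

$$1-G(\theta)\ge c\exp\left(\rho-\frac{cx+1+\ln d}{d-1}\right)\ge c(1+\rho)-\frac{c^2x+1+\ln d}{d-1}.$$

As $c(1+\rho)=1-\rho^2$, this is (3.7). $\square$

We now add the inner layer. Fix integers $t,L\ge1$ and $m\ge2$. The universe $U$ consists of $n$ dummy elements, which do not affect the objective, and all tuples $(b,v,r,\ell)$. Here $b\in[t]$ is a *copy*, $v$ is a node, $r\in[m]$ is a piece number, and $\ell\in[L]$ is a *label*.

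For $S\subseteq U$, let $S_{b,v}$ be the set of its tuples with copy $b$ and node $v$. For a set $T$ of tuples with $\lambda(T)$ distinct labels, put

$$h(T)=|T|-(1-\gamma)\lambda(T),\qquad\psi(T)=\min\left\{1,\frac{h(T)}{D}\right\},\qquad D=m-1+\gamma.$$

Thus $\psi(T)=1$ for $m$ tuples with a common label, and $\psi(T)\le\gamma|T|/D$ when all labels in $T$ are distinct. The objective is

$$f(S)=\sum_{b=1}^tG\big(\theta^b(S)\big),\qquad\text{where }\ \theta^b_v(S)=\psi(S_{b,v}). \tag{3.9}$$

**Lemma 5.** *The function (3.9) is normalized and monotone, and its diminishing-return ratio is exactly $\gamma$.*

*Proof.* For $e\notin T$ we have $h(e|T)\in\{\gamma,1\}$ and

$$D\,\psi(e|T)=\min\big\{h(e|T),\ \max\{0,D-h(T)\}\big\}.$$

When $T$ grows, the first argument of the minimum increases by a factor of at most $1/\gamma$, and the second does not increase. Hence $\psi$ is $\gamma$-DR.

Since $G$ is affine in each coordinate, an element $e=(b,v,r,\ell)\notin S$ has gain

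$$f(e|S)=\psi(e|S_{b,v})\cdot\partial_vG\big(\theta^b(S)\big).$$

The second factor is non-negative and does not increase with $S$. Therefore $f$ is monotone and $\gamma$-DR, and clearly $f(\emptyset)=0$.

If $e$ and $e'$ differ only in their piece numbers, then $f(e|\emptyset)=\gamma\Pr[C_v]/D$ and $f(e|\{e'\})=\Pr[C_v]/D>0$. So the ratio is exactly $\gamma$. $\square$

The function $f$ is fixed, and only the stream is random. Assume $tdmN\le n$. For each copy $b$, choose the following data, all independently:

- a type, which is *null* with probability $\eta\in(0,1)$ and *planted* otherwise;
- a uniform path $\pi_b\in[N]^d$;
- a uniform vector of keys $\kappa_b\in[L]^d$.

Let $\Lambda$ denote all these data. The stream has $dm$ rounds, indexed by $(i,r)\in[d]\times[m]$ in lexicographic order. Round $(i,r)$ presents, in a fixed order of the pairs $(b,z)\in[t]\times[N]$, the elements

$$\big(b,\ (\pi_{b,1},\dots,\pi_{b,i-1},z),\ r,\ Y^{i,r}_{b,z}\big).$$

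The label $Y^{i,r}_{b,z}$ equals $\kappa_{b,i}$ if $b$ is planted and $z=\pi_{b,i}$. Every other label is a fresh uniform element of $[L]$. A fixed sequence of dummy elements completes the stream to length $n$.

We say that an output *hits* copy $b$ if, for some $i$, it contains a tuple with copy $b$, node $(\pi_{b,1},\dots,\pi_{b,i})$ and label $\kappa_{b,i}$. An output that does not hit a planted copy contains no stream element on the path of that copy.

**Lemma 6.** *For every $s$-bit algorithm, the expected number of planted copies that are hit is at most $t(k/L+\beta)$, where*

$$\beta=dm\sqrt{\frac{s}{2\eta tN}}.$$

*Proof.* It suffices to prove the bound for each fixed random string. Number the rounds $u=1,\dots,dm$, and let $\Pi_u$ be the state after round $u$, with $\Pi_0$ the initial state. The output is a function of $\Pi_{dm}$.

For a copy $b$, let $W_b$ consist of $\pi_b$ and the data of all other copies. For the round $u=(i,r)$, write $Y_{b,z}=Y^{i,r}_{b,z}$ and $Y_b^*=Y_{b,\pi_{b,i}}$, and define

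$$I_{b,u}=I(Y_b^*;\Pi_u\mid W_b,\ b\text{ null}).$$

*Step 1: the state contains little information about the labels on the paths.* A null copy does not use its keys, so we may replace $W_b$ by $\Lambda$ in $I_{b,u}$. Fix a value of $\Lambda$ in which $b$ is null. The conditional law of the first $u$ rounds does not depend on $\pi_{b,i}$, because a null copy does not use this coordinate before depth $i+1$. Moreover, $\pi_{b,i}$ is uniform and independent of the rest of $\Lambda$. Averaging over it gives

$$I_{b,u}=\frac1N\sum_{z=1}^NI(Y_{b,z};\Pi_u\mid\Lambda,\ b\text{ null})\le\frac1{\eta N}\sum_{z=1}^NI(Y_{b,z};\Pi_u\mid\Lambda).$$

The inequality holds because $\Lambda$ determines the type of $b$, which is null with probability $\eta$. Given $\Lambda$, the labels of round $u$ are independent, some of them being constant. By (F3),

$$\sum_{b=1}^tI_{b,u}\le\frac{s}{\eta N}. \tag{3.10}$$

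*Step 2: planted and null copies lead to similar states.* Fix $b$. Let $P_u$ and $Q_u$ be the laws of $(W_b,\kappa_b,\Pi_u)$ given that $b$ is planted and null, respectively. Then $P_0=Q_0$. Under $Q_u$, the vector $\kappa_b$ is uniform and independent of $(W_b,\Pi_u)$.

Let $K_u$ be the Markov kernel that keeps $(W_b,\kappa_b)$, generates round $u=(i,r)$ with $b$ planted, and updates the state. The fresh labels are independent of the past, so $P_u=P_{u-1}K_u$.

Now consider $Q_{u-1}K_u$. Here $\kappa_{b,i}$ is uniform and independent of $(W_b,\Pi_{u-1})$, and the round uses it exactly once, as the label $Y_b^*$. Consequently, $(W_b,\Pi_u,\kappa_{b,i})$ has the law that $(W_b,\Pi_u,Y_b^*)$ has when $b$ is null. Under $Q_u$, the pair $(W_b,\Pi_u)$ has the same law, but $\kappa_{b,i}$ is independent of it. The other keys of $b$ are uniform and independent of these variables in both cases.

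When $b$ is null, $Y_b^*$ is uniform and independent of $W_b$. Thus (F2) gives $d_{\rm TV}(Q_{u-1}K_u,Q_u)\le\sqrt{I_{b,u}/2}$. By (F1) and the triangle inequality,

$$d_{\rm TV}(P_u,Q_u)\le d_{\rm TV}(P_{u-1},Q_{u-1})+\sqrt{I_{b,u}/2}. \tag{3.11}$$

*Step 3: hits are rare.* Whether $b$ is hit is determined by $(W_b,\kappa_b,\Pi_{dm})$. Under $Q_{dm}$, the keys are independent of the path and the output. Each of the at most $k$ output elements then causes a hit with probability at most $1/L$. By (3.11),

$$\Pr[b\text{ is hit}\mid b\text{ planted}]\le\frac kL+\sum_{u=1}^{dm}\sqrt{I_{b,u}/2}.$$

Summing over $b$, and applying the Cauchy–Schwarz inequality and (3.10) to each round, proves the lemma. $\square$

**Theorem 3.** *Let $\gamma\in(0,1]$, $\varepsilon\in(0,1/2]$ and $\eta=\varepsilon/5$. Let $d=O(\varepsilon^{-1}\log(1/\varepsilon))$ be the least integer $d\ge3$ with $(2+\ln d)/(d-1)\le\eta$. For all $n\ge k\ge d^2$, there is a normalized monotone function $f$ with diminishing-return ratio exactly $\gamma$, on a universe $U$ with $\log|U|=O(d\log n)$, such that the following holds. Every $s$-bit algorithm for $f$ with approximation ratio $\rho+\varepsilon$ on streams of length $n$ satisfies*

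$$s\ge\frac{\eta^3}{8d^6}\,n.$$

*Proof.* Use the function (3.9) with

$$t=\left\lfloor\frac k{d^2}\right\rfloor,\qquad m=\left\lfloor\frac k{td}\right\rfloor,\qquad N=\left\lfloor\frac n{tdm}\right\rfloor,\qquad L=\left\lceil\frac{k+nm}{\eta}\right\rceil.$$

These parameters satisfy

$$d\le m<2d,\qquad tdm\le k<td(m+1),\qquad n/2\le tdmN\le n. \tag{3.12}$$

Since $1/\eta\le d$ and $|U|\le n+tdN^dmL$, the bound on $\log|U|$ holds. Lemma 5 gives the other properties of $f$. Run the algorithm on the random stream defined above, and let $S$ be its output.

First, we bound the optimum from below. In a planted copy, each path node receives $m$ elements with a common label. By Lemma 4(a), these $dm$ elements have value $1$. Their union over all planted copies is feasible by (3.12), so

$$\mathbb E\,\mathrm{OPT}\ge(1-\eta)t. \tag{3.13}$$

Next, we bound the output from above. A *collision* is a pair of stream elements with the same copy, the same side node and the same label. Labels at side nodes are independent and uniform, so a collision occurs with probability at most $nm/L$. In that event we use the bound $f\le t$.

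Suppose that there is no collision. Call a copy *bad* if it is null or hit, and let $t'$ be the number of bad copies. Each of them contributes at most $1$ to $f(S\cap E)$. For every other copy $b$, the vector $\theta^b(S\cap E)$ is supported on side nodes, where the labels are distinct. The coordinates of all these vectors therefore sum to at most $\gamma k/D\le\gamma k/(m-1)$. By Lemma 4(b),

$$f(S\cap E)\le t'+t\left(\rho^2+\frac{1+\ln d}{d-1}\right)+\frac{c^2\gamma k}{(d-1)(m-1)}.$$

From (3.12) and $d\ge3$, we have

$$\frac{k}{t(d-1)(m-1)}\le\frac{d(d+1)}{(d-1)^2}\le1+\frac4{d-1}.$$

Since $c^2\gamma\le1/4$ and $\rho^2+c^2\gamma=\rho$, it follows that

$$f(S\cap E)\le t'+t\left(\rho+\frac{2+\ln d}{d-1}\right)\le t'+t(\rho+\eta).$$

By Lemma 6, the unconditional expectation of the number of bad copies is at most $t(\eta+k/L+\beta)$. Adding the contribution of collisions and using $(k+nm)/L\le\eta$, we obtain

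$$\mathbb Ef(S\cap E)\le t(\rho+3\eta+\beta). \tag{3.14}$$

On the other hand, the assumed ratio, (3.13) and $\rho+\varepsilon\le1$ imply

$$\mathbb Ef(S\cap E)\ge(\rho+5\eta)(1-\eta)t\ge(\rho+4\eta)t.$$

Comparison with (3.14) shows that $\beta\ge\eta$. By (3.12),

$$s\ge\frac{2\eta^3tN}{(dm)^2}\ge\frac{\eta^3n}{(dm)^3}\ge\frac{\eta^3n}{8d^6}.\qquad\square$$

Theorem 3 also applies to buffered one-pass algorithms, such as the batch algorithm of [12], when the buffer is counted as memory. Table 1 compares Algorithm 1 with the earlier sieve algorithms, whose bounds are quoted from [12].

**Table 1.** One-pass algorithms for Problem (1.1).

| | Wang et al. [10] | Li et al. [12] | Algorithm 1 |
|---|---|---|---|
| Ratio | at most $1-2^{-\gamma}$ | (1.2) | $(1-\varepsilon)\dfrac{\gamma k}{\gamma k+k-1}$ |
| Memory | $O(k\log(k/\gamma)/\varepsilon)$ | $O(k/\varepsilon)$ | $O(k/\varepsilon)$ |
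| Update time | $O(\log(k/\gamma)/\varepsilon)$ | $O(\log(k/\gamma)/\varepsilon)$ | $O(\varepsilon^{-1}\log\min\{k,2/\varepsilon\})$ |
| Uses $\gamma$ | yes | yes | no |

## 4. Numerical comparison

Table 2 evaluates the worst-case guarantees as $\varepsilon\to0$, in which case (1.2) tends to $1-2^{-\gamma}$. The entries are values of the formulas; no experiments were run.

**Table 2.** Guarantees for several values of $\gamma$.

| $\gamma$ | $1-2^{-\gamma}$ [12] | $\rho_{10}$ | $\rho_{50}$ | $\rho$ |
|---|---|---|---|---|
| 0.10 | 0.0670 | 0.1000 | 0.0926 | 0.0909 |
| 0.25 | 0.1591 | 0.2174 | 0.2033 | 0.2000 |
| 0.50 | 0.2929 | 0.3571 | 0.3378 | 0.3333 |
| 0.75 | 0.4054 | 0.4545 | 0.4335 | 0.4286 |
| 1.00 | 0.5000 | 0.5263 | 0.5051 | 0.5000 |

The quotient $\rho/(1-2^{-\gamma})$ tends to $1/\ln2\approx1.44$ as $\gamma\to0$. The guarantee of [12] also requires a valid lower bound on $\gamma$, which, as noted there, sampling does not certify. Theorem 1 holds for the true value of $\gamma$ without any estimate.

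## 5. Conclusions

We determined the optimal one-pass approximation ratio for Problem (1.1). With feasible queries and memory independent of $n$, it is $\gamma k/(\gamma k+k-1)$ for every $k\ge2$ and every $\gamma$. A single deterministic algorithm approaches this value for all $\gamma$ while storing $O(k/\varepsilon)$ elements. For large $k$, no algorithm with $o(n)$ bits exceeds the limit $\gamma/(1+\gamma)$ by a constant, even if it knows the objective in advance.

Our results do not determine the exact ratio for a fixed small $k$ when infeasible queries are allowed. We have also not optimized the dependence on $\varepsilon$ in Theorem 3, or addressed the adaptive complexity studied in [3, 12].

## References

1. A. A. Bian, J. M. Buhmann, A. Krause, S. Tschiatschek, Guarantees for greedy maximization of non-submodular functions with applications, in *Proceedings of ICML*, 2017, 498–507.
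2. A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, A. Krause, Streaming submodular maximization: Massive data summarization on the fly, in *Proceedings of KDD*, 2014, 671–680.
3. E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, A. Karbasi, Submodular streaming in all its glory: Tight approximation, minimum memory and low adaptive complexity, in *Proceedings of ICML*, 2019, 3311–3320.
4. A. Kuhnle, Quick streaming algorithms for maximization of monotone submodular functions in linear time, in *Proceedings of AISTATS*, 2021. arXiv:2009.04979.
5. A. Norouzi-Fard, J. Tarnawski, S. Mitrović, A. Zandieh, A. Mousavifar, O. Svensson, Beyond 1/2-approximation for submodular maximization on massive data streams, in *Proceedings of ICML*, 2018.
6. C.-C. Huang, N. Kakimura, S. Mauras, Y. Yoshida, Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model, arXiv:2002.05477 (2020).
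7. M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen, The one-way communication complexity of submodular maximization with applications to streaming and robustness, *J. ACM*, **70** (2023). arXiv:2003.13459.
8. M. Hajiaghayi, D. Mittal, M. Monemizadeh, Optimal streaming submodular maximization over matroids and knapsacks, arXiv:2612.11684 (2026).
9. E. R. Elenberg, A. G. Dimakis, M. Feldman, A. Karbasi, Streaming weak submodularity: Interpreting neural networks on the fly, in *Advances in Neural Information Processing Systems 30*, 2017, 4044–4054.
10. Y. Wang, D. Xu, Y. Wang, D. Zhang, Non-submodular maximization on massive data streams, *J. Global Optim.*, **76** (2020), 729–743.
11. M. Cui, D. Du, L. Gai, R. Yang, A linear-time streaming algorithm for cardinality-constrained maximizing monotone non-submodular set functions, in *Proceedings of COCOA*, 2021.
12. M. Li, J. Cai, J. Tan, W. Wang, X. Zhou, Streaming non-submodular maximization subject to a cardinality constraint, AIMS Press, 2026.
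13. T. M. Cover, J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
14. G. Yaroslavtsev, S. Zhou, D. Avdiukhin, "Bring your own greedy"+max: Near-optimal 1/2-approximations for submodular knapsack, in *Proceedings of AISTATS*, 2020.
15. A. McGregor, H. T. Vu, Better streaming algorithms for the maximum coverage problem, *Theory Comput. Syst.*, **63** (2019), 1595–1619.
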